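# On the conditional logistic estimator for before–after binary outcomes in randomized studies with state dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional logistic analysis of a before–after trial with non-compliance assumes that the first binary response has no direct effect on the second. We ask whether randomization can reveal such an effect, $\gamma$, and protect the estimate of the complier effect $\delta$ against it. If each arm has a free effect, it cannot in general. When $\gamma>0$ and the heterogeneity is log-concave, the data from any number of arms are reproduced exactly by a model with $\gamma=0$, and the estimator overstates $\delta$ by a factor between one and two. If instead the dose is randomized over an interval and acts linearly on the logit scale, the two responses identify $\gamma$ and $\delta$ under every distribution of the heterogeneity. The best rate of estimation is then $n^{-1/2}$ for $|\gamma|<|\delta|$. For $|\gamma|>|\delta|$ it is $n^{-\Omega/2+o(1)}$, where $\Omega<1$ is an explicit ratio of elliptic integrals. One estimator attains both rates, also with missing responses.

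## 1 Introduction

Bartolucci (2007) considered two-arm trials with non-compliance in which a binary response is recorded once before and once after treatment. The two responses share a latent variable with unspecified distribution, and inference is based on conditioning on their sum. That model, like its extension by Bartolucci and Farcomeni (2013), excludes a direct effect of the first response on the second. Yet the motivating response, regular breast self examination, is a habit, and practising it at one occasion may itself encourage practice at the next. This is state dependence in the sense of Heckman (1981). We ask what can be learned when it is allowed and there are still only two responses.

Known methods for separating state dependence from unrestricted heterogeneity need longer panels. Counting the initial observation, the dynamic logit estimators of Chamberlain (1985) and Honoré and Kyriazidou (2000) use four. With three observations and bounded regressors, point identification fails (Chamberlain, 2023), and Dobronyi et al. (2026) give the sharp identified set. Three suffice with a special regressor (Honoré and Lewbel, 2002; Chen et al., 2019) or under the different model of Bartolucci and Nigro (2010).

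One may also view the first response as an endogenous regressor, as in Vytlacil and Yildiz (2007) and Khan et al. (2020). Their arguments use an instrument that shifts this regressor. Here there is none, since randomization comes after the first response.

A trial does have a feature that conditioning leaves unused: the latent distribution is the same in every arm. We obtain two main results on what this feature can deliver.

The first is negative. Positive state dependence can be converted exactly into additional heterogeneity, in all arms at once, so that the conditional logistic estimator is inconsistent while its model fits perfectly.

The second is that a randomized dose with a linear effect removes the ambiguity, and we find the exact exponent of the best rate of estimation. The idea of offsetting a binary regressor by a continuous one comes from Vytlacil and Yildiz (2007), and $|\gamma|<|\delta|$ is the analogue of their support condition. In our model, identification and a polynomial rate survive its failure. To our knowledge, neither result has been obtained before.

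Section 2 states the model and Section 3 gives the negative result. Section 4 treats randomized doses, and Section 5 missing responses. Sections 6 and 7 contain an example and a discussion. The longer proofs are in the Appendix.

## 2 The causal model

We work within a stratum of the observable covariates. Let $Y_1,Y_2$ be the responses, $Z$ the assigned arm and $X$ the treatment received. Let $C$ equal 1 for compliers and 0 for never-takers, and let $U$ be the subject's latent logit at the first occasion. A dose $D\in[0,1]$ is drawn for every subject, and the dose received is $XD$. Write $\Lambda(u)=e^u/(1+e^u)$. We assume:

- **A1:** $P(Y_1=1\mid U=u,C)=\Lambda(u)$.
- **A2:** $Z$, $D$ and $(U,Y_1,C)$ are independent, and $0<P(Z=1)<1$.
- **A3:** $X=ZC$ and $P(C=1)>0$.
- **A4:** $Y_2$ is independent of $(Z,D)$ given $(U,C,Y_1,XD)$.
- **A5:** for a complier who receives dose $d$,
$$\operatorname{logit}P(Y_2=1\mid u,y_1,d)=u+t(d)+\gamma y_1 .$$

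The distribution $G$ of $U$ among compliers is arbitrary, and so is the response model for never-takers. The causal effect of full treatment over control is $\delta=t(1)-t(0)$. Bartolucci's model has $D\equiv1$ and $\gamma=0$, and it imposes A5 on never-takers too, with a separate intercept.

The $2\times2$ table of $(Y_1,Y_2)$ among compliers is observed in the treatment arm. In the control arm it is recovered by subtraction (Imbens and Rubin, 1997):
$$P(y_1,y_2,C=1\mid Z=0)=P(y_1,y_2\mid Z=0)-P(y_1,y_2,X=0\mid Z=1).$$
Given the design, the observable distribution is therefore equivalent to three things: $P(C=1)$, the table of the never-takers, and the complier table at each dose used, including 0.

## 3 Behavior of the conditional logistic estimator under state dependence

Define
$$H(t)=\int\Lambda(u)\Lambda(-u-t)\,dG(u).$$
A complier table is determined by $p=\int\Lambda\,dG$ and by the probabilities $f_0(d)$ and $f_1(d)$ of the patterns $(0,1)$ and $(1,0)$. Since $\Lambda(-u)\Lambda(u+t)=e^t\Lambda(u)\Lambda(-u-t)$,
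$$f_0(d)=e^{t(d)}H(t(d)),\qquad f_1(d)=H(t(d)+\gamma).\tag{1}$$

The following properties hold for any non-zero finite measure $G$. On the real line, $-1<H'/H<0$. With $q_1=\int\Lambda(u)\,dG$ and $q_0=\int\Lambda(-u)\,dG$, dominated convergence gives
$$(H,\;H'/H)\to(q_1,0)\ \text{ as }t\to-\infty,\qquad (e^tH,\;H'/H)\to(q_0,-1)\ \text{ as }t\to\infty.\tag{2}$$
Moreover, $H$ is holomorphic in the strip $S=\{|\operatorname{Im}t|<\pi\}$, with $\operatorname{Im}H<0$ in its upper half. The inequalities $(1+r)\cos(y/2)\le|1+re^{iy}|\le1+r$, for $r>0$, give
$$H(x)\cos(y/2)\le\operatorname{Re}\{e^{iy/2}H(x+iy)\}\le|H(x+iy)|\le\frac{H(x)}{\cos(y/2)}.\tag{3}$$

Applied to a complier table, the conditional logistic estimator is the log-ratio of the two discordant cells. By (1), it converges to $T(t(d))$, where
$$T(t)=t+\ell(t),\qquad \ell(t)=\log H(t)-\log H(t+\gamma).$$
The estimator of $\delta$ then converges to $\delta_*=T(t(1))-T(t(0))$. Since $|\ell'|<1$, we have $0<\delta_*/\delta<2$ whenever $\delta\ne0$. Both bounds are sharp, because a point mass at 0 gives $\ell'(-\gamma/2)=\tanh(\gamma/4)$.

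One might hope to detect this inconsistency by checking whether a single latent distribution fits all the arms. The next result shows that this check can be powerless.

**Theorem 1.** *Let $\gamma>0$, and let $G$ be a point mass or have a log-concave density. There is a distribution $G_*$, depending only on $(G,\gamma)$, such that for every real $t$ the table generated by $(G,\gamma,t)$ equals the table generated by $(G_*,0,T(t))$. Moreover, $1<\delta_*/\delta<2$ whenever $\delta\ne0$.*

The proof is in Appendix A1. With normal heterogeneity, for instance, no test of $\gamma=0$ that leaves $G$ and $t(\cdot)$ unrestricted has power above its size against $\gamma>0$. This holds for any sample size and any number of arms. If the never-takers satisfy A5 with a log-concave distribution of their own, the theorem applies to them as well. The whole observable distribution of a two-arm trial then belongs to Bartolucci's model.

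Theorem 1 also gives a bracket. The derivative of $\operatorname{logit}E\Lambda(U+t)$ lies in $(0,1]$ by Jensen's inequality. Hence the ordinary log-odds ratio between the arms, among compliers with a given $Y_1$, lies between 0 and $\delta$. Under the conditions of the theorem, $\delta$ lies between this log-odds ratio and $\delta_*$. This resembles the bracketing of Ding and Li (2019), which concerns confounding in observational studies.

## 4 Correction based on a randomized dose

We now add:

- **A6:** $t(d)=a+\delta d$, with $\delta\ne0$.

Put $\theta=(a,\delta,\gamma)$ and $s=\gamma/\delta$. The dose can be drawn after a subject has accepted treatment, so that compliance cannot depend on it.

### 4.1 Identification

Formula (1) defines $f_0$ and $f_1$ for all real $d$, and it implies
$$f_0(d+s)=e^{a+\gamma+\delta d}f_1(d).\tag{4}$$
Thus $U$ is still eliminated by comparing discordant patterns, provided they are taken at different doses. If $D$ is uniform on $[0,1]$, then
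$$P(Y_2=1\mid X=1,\ Y_1+Y_2=1,\ D+sY_1=x)=\Lambda(a+\delta x),\qquad x\in[0,1]\cap[s,s+1].$$
This is a conditional logistic regression on a shifted dose. It is available only when $|\gamma|<|\delta|$, but identification does not need that restriction.

The negative statements below use the following condition, which every normal distribution satisfies:
$$G\text{ has a density bounded below by }c\,e^{-Lu^2}\text{ for some }c,L>0.\tag{5}$$

**Theorem 2.** *Assume A1–A6.*

*(i) If the support of $D$ is infinite, then $\theta$ and $G$ are identified, for every $G$.*

*(ii) Suppose that the set of doses, including 0, is finite, that $s\ne d-d'$ for all doses $d,d'$, and that (5) holds. Then every $\tilde\theta$ near $\theta$ is compatible with the observable distribution.*

Part (ii) covers the original two-arm design whenever $\gamma\notin\{0,\pm\delta\}$. It is proved in Appendix A3.

*Proof of (i).* The functions $f_0,f_1$ are analytic, so their values on an infinite subset of $[0,1]$ determine them on $\mathbb R$. Their suprema are $q_0$ and $q_1$. The direction in which $f_0$ increases gives the sign of $\delta$. By (2),
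$$\log f_0(d)=\log q_1+a+\delta d+o(1)\quad\text{as }\delta d\to-\infty,$$
$$\log f_1(d)=\log q_0-a-\gamma-\delta d+o(1)\quad\text{as }\delta d\to\infty.$$
These asymptotes determine $\theta$, and hence $H$. Finally, $A\mapsto H(\log A)$ is the Stieltjes transform of the image of $\Lambda(-u)\,dG(u)$ under $u\mapsto e^{-u}$, so it determines $G$. ∎

This proof applies to any non-zero finite measure $G$. It relies on extrapolation to infinite doses, and so says nothing about precision. We turn to that question next.

### 4.2 The estimator

From now on $D$ is uniform on $[0,1]$, and we observe $n$ independent subjects. Let $M=P(X=1)\,G$. For $j=0,1$, define
$$F_j(d)=P(X=1,\ D\le d,\ Y_1=j,\ Y_2=1-j)=\int_0^d f_j(x;\theta,M)\,dx,$$
where $f_j(\cdot\,;\theta,M)$ is given by (1) with $M$ in place of $G$. Write $F(\theta,M)=(F_0,F_1)$. Let $\hat F$ be its empirical version, and let $\|\cdot\|$ be the supremum over $j$ and $d\in[0,1]$.

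We assume that $\theta$ lies in a compact set $\Theta\subset\{\delta\ne0\}$. We also assume that $M$ lies in the class $\mathcal M$ of measures with mass at most 1 and $\int\Lambda(u)\Lambda(-u)\,dM\ge c_0$, for a fixed $c_0>0$. This last condition keeps the probability of a discordant pattern away from zero.

The estimator $(\hat\theta,\hat M)$ minimizes $\|\hat F-F(\theta,M)\|$ over $\Theta\times\mathcal M$, to within $1/n$. It involves no bandwidth and no knowledge of whether $|\gamma|<|\delta|$.

### 4.3 Asymptotic properties

For $|\gamma|>|\delta|$, let $x_1=\cosh\frac{|\gamma|-|\delta|}{2}$ and $x_2=\cosh\frac{|\gamma|+|\delta|}{2}$, and define
$$\Omega=\int_{-1}^{1}\frac{dx}{\sqrt{(1+x)(x_1-x)(x_2-x)}}\Bigg/\int_{-1}^{x_1}\frac{dx}{\sqrt{(1+x)(x_1-x)(x_2-x)}}.\tag{6}$$
Then $0<\Omega<1$. For $|\gamma|=|\delta|$, put $\Omega=1$.

**Theorem 3.** *Fix $\theta_0\in\Theta$ and $\tau>0$, and compute $\Omega$ at $\theta_0$. There are a neighbourhood $\mathcal N$ of $\theta_0$ in $\Theta$ and a constant $B$ with the following property. For all $\theta\in\mathcal N$, $\tilde\theta\in\Theta$ and $M,\tilde M\in\mathcal M$, with $\varepsilon=\|F(\tilde\theta,\tilde M)-F(\theta,M)\|$,*
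$$|\tilde\theta-\theta|\le\begin{cases}B\varepsilon&\text{if }|\gamma_0|<|\delta_0|,\\ B\varepsilon^{\Omega-2\tau}&\text{if }|\gamma_0|\ge|\delta_0|.\end{cases}\tag{7}$$
*Consequently, uniformly over $\mathcal N\times\mathcal M$, the error $\hat\theta-\theta$ is $O_P(n^{-1/2})$ in the first case and $O_P(n^{-\Omega/2+\tau})$ in the second.*

The rate $n^{-1/2}$ cannot be improved even when $G$ is known. The slower rate is also optimal in its exponent, among all estimators and with the data from both arms.

**Theorem 4.** *Let $|\gamma|>|\delta|$, let $G$ satisfy (5), and let $\tau>0$. For every sequence with $|\theta_n-\theta|\le n^{-\Omega/2-\tau}$, there are distributions $G_n\to G$ in total variation such that the total variation distance between the laws of the whole sample under $(\theta_n,G_n)$ and under $(\theta,G)$ tends to zero.*

The proofs are in Appendices A2 and A3. The direction of $\theta_n-\theta$ is arbitrary. So the local minimax rate at such a point is $n^{-\Omega/2+o(1)}$ for each of $a$, $\delta$ and $\gamma$ separately.

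The exponent has a geometric meaning. By (1), the two discordant patterns reveal $H$ on the intervals
$$I_0=a+\delta[0,1],\qquad I_1=I_0+\gamma .$$
When these are disjoint, $\theta$ is determined by the requirement that the two pieces belong to one analytic function. The number $\Omega$ is the harmonic measure of $I_0\cup I_1$ in $S$, evaluated at the midpoint of the gap.

The corresponding critical level curve is classical in the approximation of piecewise analytic functions (Walsh, 1969). Exponents from the two-constants theorem have also been used for average effects without overlap (arXiv:2612.45279). In our problem the positions of the intervals are themselves the unknown parameters.

Inequality (7) also quantifies Theorem 2(ii). Suppose that two points of $\Theta\times\mathcal M$ give the same $f_0,f_1$ at $K$ doses. The differences of these functions are uniformly bounded on a fixed ellipse around $[0,1]$ and have $K$ zeros in $[0,1]$. The Schwarz lemma, applied once for each zero, gives $\varepsilon=O(r^K)$ for some $r<1$. The identified set therefore shrinks geometrically with the number of doses.

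## 5 Extension to missing responses

Let $R_1,R_2$ indicate that the two responses are observed. In the spirit of Bartolucci (2007), we allow missingness to depend on the latent variables. Specifically, assume that $(R_1,R_2)$ is independent of $(Y_1,Y_2,D)$ given $(U,C,Z)$.

Replace the event $X=1$ by $XR_1R_2=1$ in the definition of $F_j$. The representation in Section 4.2 then holds with
$$M(du)=P(XR_1R_2=1,\ U\in du).$$
Theorem 2(i) identifies $\theta$ whenever this measure is non-zero, and Theorem 3 holds unchanged whenever it belongs to $\mathcal M$. No model for the probability of responding is needed.

## 6 An example

Suppose that all compliers have $U=0$, so that the association between the responses is entirely due to habit. Every table then has $p=1/2$ and odds ratio $e^\gamma$. With $A=e^t$, the function $H_*$ corresponding to $G_*$ solves
$$(\tfrac12-AH_*)(\tfrac12-H_*)=e^\gamma AH_*^2 .$$
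Stieltjes inversion gives the density of $G_*$ as
$$\frac{\cosh(u/2)\sqrt{\{e^\gamma-1-\sinh^2(u/2)\}_+}}{\pi(e^\gamma-1)} .$$
Equivalently, $\sinh(U/2)$ has a semicircle distribution of radius $\sqrt{e^\gamma-1}$ under $G_*$. With free arm effects, this heterogeneous population without habit cannot be distinguished from the homogeneous population with habit.

Take $\gamma=2$, $t(0)=-1.5$ and $t(1)=-0.5$. Then $\delta=1$, whereas the conditional logistic estimator converges to $\delta_*\approx1.45$. With a uniform dose satisfying A6, formula (6) gives $\Omega\approx0.80$, so Theorem 3 guarantees a rate of about $n^{-0.40}$. For $\gamma=3$ the corresponding values are $0.64$ and $n^{-0.32}$.

## 7 Discussion

A before–after trial can separate habit from heterogeneity without a third response. Doing so requires knowledge of how the arm effects are related, and Theorem 1 shows that adding arms cannot replace this knowledge. The design implication is to make the range of the dose effect exceed the expected size of the state dependence.

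Assumption A5 requires the same latent logit at both occasions. If an earlier response is recorded and used for stratification, this covers the usual dynamic logit model with three observations, a time effect and an unrestricted initial condition. It does not cover an unrecorded earlier response that affects $Y_1$ directly. We have not derived a limit distribution for $\hat\theta$ or determined the factor $n^{o(1)}$ in the slower rate.

## Appendix

### A1: Proof of Theorem 1

The first step is a total positivity argument of the kind used by Bondesson (1992). The second resembles the construction of subordination functions in free probability (Belinschi and Bercovici, 2005).

*Step 1: $\operatorname{Im}\ell\ge0$ in the upper half of $S$.* By (3), $H$ has no zeros in $S$, so $\ell$ extends holomorphically to $S$. The same inequalities give
$$|\operatorname{Im}\ell|<\pi,\qquad |\operatorname{Re}\ell(x+iy)|\le\gamma-2\log\cos(y/2).\tag{8}$$
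Fix $0<y<\pi$ and put $\kappa(v)=1/(1+e^{v+iy})$. For $v<v'$,
$$J(v,v'):=\operatorname{Im}\{\overline{\kappa(v)}\kappa(v')\}=|\kappa(v)\kappa(v')|^2(e^v-e^{v'})\sin y<0 .$$
Let $\mu$ be the product of $\Lambda$ and the density of $G$, which is log-concave. Since $H(x+iy)=\int\kappa(v)\mu(v-x)\,dv$, the imaginary part of $\overline{H(x+iy)}\,H(x+\gamma+iy)$ equals
$$\iint_{v<v'}\{\mu(v-x)\mu(v'-x-\gamma)-\mu(v'-x)\mu(v-x-\gamma)\}\,J(v,v')\,dv\,dv' .$$
The expression in braces is non-negative by log-concavity, so the integral is at most 0. For a point mass, the same sign follows directly from $J<0$. Together with $|\operatorname{Im}\ell|<\pi$, this proves the claim.

By (2), $\ell$ goes from 0 to $\gamma$ on the real line, so it is not constant. Hopf's lemma applied to $\operatorname{Im}\ell$ gives $\ell'>0$ on $\mathbb R$. Hence $1<\delta_*/\delta<2$.

*Step 2: inversion of $T$.* Fix $z\in S$ and consider a rectangle $|\operatorname{Re}t|\le x_0$, $|\operatorname{Im}t|\le y_0$, with $|\operatorname{Im}z|<y_0<\pi$. Let $0\le\lambda\le1$. On the horizontal sides, $|\operatorname{Im}\{t+\lambda\ell(t)\}|\ge y_0$ by Step 1 and conjugation. On the vertical sides, $t+\lambda\ell(t)\ne z$ for large $x_0$ by (8).

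By the argument principle, $T(t)=z$ has exactly one solution in every such rectangle, and this solution is simple. It therefore has exactly one solution $w(z)$ in $S$, and $w:S\to S$ is holomorphic. The function $w$ is real on $\mathbb R$, where $w(z)-z$ is bounded. It preserves the upper half of $S$, because $T$ maps the rest of $S$ into the closed lower half-plane.

*Step 3: construction of $G_*$.* Put $H_*(z)=H(w(z)+\gamma)$. For real $t$,
$$H_*(T(t))=H(t+\gamma),\qquad e^{T(t)}H_*(T(t))=e^tH(t).\tag{9}$$
The function $A\mapsto H_*(\log A)$ is holomorphic off $(-\infty,0]$, positive on $(0,\infty)$, and has non-positive imaginary part in the upper half-plane. Every such function has the form
$$c+\int_{[0,\infty)}\frac{\nu(dx)}{x+A},$$
with $c\ge0$ and $\nu$ a positive measure (Schilling et al., 2012, Chapter 7).

By (2) and (9), $AH_*\to1-p$ as $A\to\infty$, and $H_*\to p$ as $A\to0$. Hence $c=0$, the mass of $\nu$ is $1-p$, there is no atom at 0, and $\int x^{-1}\nu(dx)=p$. So $(1+1/x)\,\nu(dx)$ is a probability measure. Its image $G_*$ under $u=-\log x$ generates $H_*$ and satisfies $\int\Lambda\,dG_*=p$. By (9), the tables coincide. ∎

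### A2: Proof of Theorem 3

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|F(\hat\theta,\hat M)-F(\theta,M)\|=O_P(n^{-1/2})$ uniformly. It is therefore enough to prove (7), and we may take $\tau$ small.

*Step 1: reduction to sequences.* If (7) fails, there is a sequence of quadruples $(\theta,M,\tilde\theta,\tilde M)$ with $\theta\to\theta_0$ along which $|\tilde\theta-\theta|$, divided by the stated power of $\varepsilon$, tends to infinity. We omit the sequence index. Theorem 2(i) gives $\varepsilon>0$, and $\varepsilon\to0$ because $\Theta$ is bounded.

Pass to a subsequence along which $\tilde\theta$ converges and $M,\tilde M$ converge vaguely. The integrand defining $H$ vanishes as $u\to\pm\infty$. Thus the limit measures lie in $\mathcal M$, and by (3) the corresponding functions $H,\tilde H$ converge locally uniformly in $S$. The two limits have the same $F$, so $\tilde\theta\to\theta_0$ by Theorem 2(i). Below, $I_0$ and $I_1$ are computed at $\theta_0$.

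*Step 2: a function that measures $\tilde\theta-\theta$.* Write $\tilde f_j=f_j(\cdot\,;\tilde\theta,\tilde M)$ and define
$$\phi_0(t)=e^{-t}\tilde f_0\Big(\frac{t-a}{\delta}\Big),\qquad \phi_1(t)=\tilde f_1\Big(\frac{t-a-\gamma}{\delta}\Big),\qquad g=\phi_0-\phi_1 .$$
On any compact subset of $S$, these functions are eventually holomorphic and uniformly bounded.

Use the smooth coordinates $(s,b,\delta)$, with $b=a+\gamma$, and let $\eta$ be the distance between $\theta$ and $\tilde\theta$ in these coordinates. We may assume that $(s-\tilde s,\,b-\tilde b,\,\delta-\tilde\delta)/\eta$ converges to a unit vector $(\dot s,\dot b,\dot\delta)$. With $d=(t-b)/\delta$, identity (4) at $\tilde\theta$ gives
$$e^tg(t)=\tilde f_0(d+s)-e^{(b-\tilde b)+(\delta-\tilde\delta)d}\,\tilde f_0(d+\tilde s).$$
Hence $g/\eta\to g_\infty$ locally uniformly in $S$, where, in terms of the limit $f$ of $\tilde f_0$ and of $d=(t-b_0)/\delta_0$,
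$$e^tg_\infty(t)=\dot s\,f'(d+s_0)-(\dot b+\dot\delta d)\,f(d+s_0).$$
By (2), $f'/f$ has the distinct finite limits $\delta_0$ and 0 at the two ends of $\mathbb R$. So $g_\infty\equiv0$ would force $\dot\delta=\dot b=\dot s=0$. Therefore $g_\infty\not\equiv0$.

*Step 3: intervals that overlap or touch.* With $\Delta_j=\tilde f_j-f_j(\cdot\,;\theta,M)$, we have
$$\phi_0(t)-H(t)=e^{-t}\Delta_0\Big(\frac{t-a}{\delta}\Big),\qquad \phi_1(t)-H(t)=\Delta_1\Big(\frac{t-a-\gamma}{\delta}\Big).$$
If $|\gamma_0|<|\delta_0|$, choose a closed interval $I$ in the interior of $I_0\cap I_1$ with $\int_Ig_\infty\ne0$. Integration by parts gives $\int_Ig=O(\varepsilon)$. Thus $\eta=O(\varepsilon)$, a contradiction.

In all cases, $\int_0^d\Delta_j$ is uniformly bounded on a fixed ellipse around $[0,1]$ and is at most $\varepsilon$ in modulus on $[0,1]$. By the two-constants theorem it is $O(\varepsilon^{1-\tau})$ on a smaller fixed ellipse. Cauchy's estimate then gives
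$$\phi_j-H=O(\varepsilon^{1-\tau})\quad\text{on a fixed complex neighbourhood of }I_j.\tag{10}$$
If $|\gamma_0|=|\delta_0|$, the two neighbourhoods share a disc. Thus $\eta=O(\varepsilon^{1-\tau})$, again a contradiction.

*Step 4: the geometry of disjoint intervals.* Let $m=a_0+(\delta_0+\gamma_0)/2$ be the midpoint of the gap. The map $x=\cosh(t-m)$ sends $S$ two-to-one onto $\mathbb C\setminus(-\infty,-1]$ and is branched only at $m$. The preimage of $[x_1,x_2]$ is $I_0\cup I_1$.

Let $\zeta$ map $\mathbb C\setminus\big((-\infty,-1]\cup[x_1,x_2]\big)$ conformally onto an annulus $1<|\zeta|<\rho$, with $[x_1,x_2]$ corresponding to the outer circle. By symmetry we can take $\zeta>0$ on $(-1,x_1)$. Put
$$\Psi(t)=\zeta(\cosh(t-m)),\qquad |\Psi|=\rho^{\,\omega}.$$
Then $\omega$ is the harmonic measure of $I_0\cup I_1$ in $S$, and $\Psi>0$ on the vertical line through $m$.

The Schwarz–Christoffel integral with the integrand of (6) maps the upper half-plane onto a rectangle, in which $\omega$ is linear. Hence $\omega(m)=\Omega$. The level sets of $\omega$ are preimages of circles. For $\lambda<\Omega$, the set $\{\omega=\lambda\}$ is one closed curve around both intervals. For $\Omega<\lambda<1$, it consists of two closed curves, one around each interval.

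*Step 5: a contour integral.* Let $\Gamma=\{\omega=\tau\}$, and let $\Sigma$ be the vertical segment through $m$ that divides its interior into two halves. Choose level curves $\Gamma_j$ around $I_j$ on which (10) holds. For an integer $k\ge0$, put
$$q(t)=\eta^{-1}g(2m-t)\,\Psi(t)^k .$$
Apply Cauchy's theorem to $(\phi_j-H)q$ in the half containing $I_j$, with the interior of $\Gamma_j$ removed. This gives, uniformly in $k$,
$$\int_\Sigma(\phi_j-H)\,q\,dt=O(\rho^{k\tau}+\varepsilon^{1-\tau}\rho^k),\qquad j=0,1 .$$
By subtraction, the same bound holds for $\int_\Sigma gq\,dt$.

Since $g$ is real on $\mathbb R$, we have $gq=\eta\,|g/\eta|^2\,\Psi^k\ge0$ on $\Sigma$. On a fixed subsegment around $m$, we have $\Psi\ge\rho^{\Omega-\tau}$, and the integral of $|g/\eta|^2$ has a positive limit by Step 2. Therefore
$$\eta\,\rho^{k(\Omega-\tau)}=O(\rho^{k\tau}+\varepsilon^{1-\tau}\rho^k).$$
Choose $k$ with $\rho^k\le1/\varepsilon<\rho^{k+1}$. Then $\eta=O(\varepsilon^{\Omega-2\tau})$, which is the final contradiction. ∎

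### A3: Proofs of Theorems 2(ii) and 4

**Lemma.** *Let $G$ satisfy (5), and fix $k\ge0$. Let $h_0$ be holomorphic near $\bar S$ and real on $\mathbb R$, with $|h_0(t)|\le\epsilon(1+|t|)^k$ on $\bar S$. Put $h=e^{-(L+1)t^2}h_0$. For small $\epsilon$, the function $H+h$ is generated by a distribution $\tilde G$ with the same $p$ as $G$, and $d\tilde G/dG=1+O(\epsilon)$ uniformly.*

*Proof.* Cauchy's formula in the plane of $A=e^t$, slit along the negative axis, gives
$$h(t)=-\frac1\pi\int_0^\infty\frac{\operatorname{Im}h(\log x+i\pi)}{x+e^t}\,dx=\int\Lambda(u)\Lambda(-u-t)\,r(u)\,du,$$
where $r(u)=-\operatorname{Im}h(-u+i\pi)/\{\pi\Lambda(u)\}=O(\epsilon e^{-Lu^2})$. Letting $t\to-\infty$ shows that $\int\Lambda(u)r(u)\,du=0$. Multiplying by $e^t$ and letting $t\to\infty$ shows that $\int\Lambda(-u)r(u)\,du=0$. By (5), $d\tilde G=dG+r\,du$ has the required properties. ∎

*Proof of Theorem 2(ii).* By assumption, the points $t(d)$ and $t(d)+\gamma$, as $d$ ranges over the doses, are all distinct. They remain distinct under $\tilde\theta$. To preserve the tables, (1) prescribes the values of $H+h$ at the perturbed points. These values differ from those of $H$ by $O(|\tilde\theta-\theta|)$. Take for $h_0$ the corresponding Lagrange polynomial and apply the Lemma. ∎

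*Proof of Theorem 4.* We use Theorem 4.4.2 of Hörmander (1990) in one variable. It states that, if $\varphi$ is subharmonic on a plane domain and $\int|\xi|^2e^{-\varphi}<\infty$, then $\bar\partial v=\xi$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|t|^2)^{-2}\le\int|\xi|^2e^{-\varphi}.$$

*Step 1: the target.* Let $S'=\{|\operatorname{Im}t|<\pi+\sigma\}$. Let $\omega'$ be the harmonic measure of $I_0\cup I_1$ in $S'$, extended by 1 on the intervals. It is continuous and superharmonic. Rescaling in (6) shows that $\Omega'=\omega'(m)\to\Omega$ as $\sigma\to0$.

Choose $\sigma>0$ so small that
$$\Omega'+3\sigma<\min(1,\Omega+2\tau),\qquad \sigma/(\pi+\sigma)<\Omega'.$$
By Step 4 of A2, the bounded set $W=\{\omega'>\Omega'+\sigma\}$ has two components $W_j\supset I_j$. Its closure lies in $S$, since $\omega'\le1-|\operatorname{Im}t|/(\pi+\sigma)$ by the maximum principle.

Let $\eta=|\theta_n-\theta|$. To reproduce the true tables under $\theta_n$, the new $H$ should equal
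$$H_{0n}(t)=e^{-t}f_0\Big(\frac{t-a_n}{\delta_n}\Big)\ \text{ near }I_0,\qquad H_{1n}(t)=f_1\Big(\frac{t-a_n-\gamma_n}{\delta_n}\Big)\ \text{ near }I_1 .$$
Define $\psi=e^{(L+1)t^2}(H_{jn}-H)$ on $W_j$. For large $n$, the function $\psi$ is holomorphic and $O(\eta)$ on $W$.

*Step 2: joining the two pieces.* Fix a smooth function $\chi$ with compact support in $W$ and equal to 1 on $\{\omega'\ge\Omega'+2\sigma\}$. Solve $\bar\partial v=\psi\,\bar\partial\chi$ on $S'$ with the weight $\varphi=-\omega'\log n$. This gives
$$\int_{S'}|v|^2\,n^{\omega'}(1+|t|^2)^{-2}=O(\eta^2n^{\Omega'+2\sigma})=o(1).\tag{11}$$
The function $h_0=\chi\psi-v$ is holomorphic in $S'$. By (11) and the mean value inequality, $|h_0(t)|\le o(1)(1+|t|^2)$ on $\bar S$.

On $\{\omega'>1-\sigma\}$, the function $v=\psi-h_0$ is holomorphic, and (11) bounds the integral of $|v|^2$ by $O(\eta^2n^{\Omega'+3\sigma-1})=o(1/n)$. Hence $h_0-\psi=o(n^{-1/2})$ uniformly on a fixed neighbourhood of $I_0\cup I_1$.

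Replace $h_0(t)$ by $\{h_0(t)+\overline{h_0(\bar t)}\}/2$. This makes it real on $\mathbb R$. It preserves the bound on $\bar S$ and the approximation at real points.

*Step 3: conclusion.* The Lemma gives distributions $G_n\to G$, with the same $p$, whose function $H$ is within $o(n^{-1/2})$ of $H_{jn}$ near $I_j$. By (1), the complier tables under $(\theta_n,G_n)$ and $(\theta,G)$ differ by $o(n^{-1/2})$ uniformly in $d\in[0,1]$. This includes the control arm.

The cell probabilities of these tables are bounded away from zero. Keep $P(C=1)$ and the never-takers unchanged. The $\chi^2$ divergence for one subject is then $o(1/n)$, so the total variation distance for $n$ subjects tends to zero. ∎

## References

Bartolucci, F. (2007). On the conditional logistic estimator for repeated binary outcomes in two-arm experimental studies with non-compliance. arXiv:0710.2608.

Bartolucci, F. and Farcomeni, A. (2013). Causal inference in paired two-arm experimental studies under non-compliance with application to prognosis of myocardial infarction. *Statistics in Medicine* 32. arXiv:1210.6678.

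Bartolucci, F. and Nigro, V. (2010). A dynamic model for binary panel data with unobserved heterogeneity admitting a √n-consistent conditional estimator. *Econometrica* 78.

Belinschi, S. T. and Bercovici, H. (2005). Partially defined semigroups relative to multiplicative free convolution. *International Mathematics Research Notices*.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In *Longitudinal Analysis of Labor Market Data*. Cambridge University Press.

Chamberlain, G. (2023). Identification in dynamic binary choice models. *SERIEs* 14.

Chen, S., Khan, S. and Tang, X. (2019). Exclusion restrictions in dynamic binary choice panel data models. *Econometrica* 87.

Ding, P. and Li, F. (2019). A bracketing relationship between difference-in-differences and lagged-dependent-variable adjustment. *Political Analysis* 27.

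Dobronyi, C., Gu, J., Kim, K. and Russell, T. M. (2026). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.

*Extrapolation beyond overlap: Minimax risk and model sensitivity.* arXiv:2612.45279.

Heckman, J. J. (1981). Heterogeneity and state dependence. In *Studies in Labor Markets*. University of Chicago Press.

Honoré, B. E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* 68.

Honoré, B. E. and Lewbel, A. (2002). Semiparametric binary choice panel data models without strictly exogeneous regressors. *Econometrica* 70.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for compliers in instrumental variables models. *Review of Economic Studies* 64.

Khan, S., Maurel, A. and Zhang, Y. (2020). Informational content of factor structures in simultaneous binary response models. arXiv:1910.01318.

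Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

Vytlacil, E. and Yildiz, N. (2007). Dummy endogenous variables in weakly separable models. *Econometrica* 75.

Walsh, J. L. (1969). *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed. American Mathematical Society.
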